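# LIMITS OF BAYESIAN CONVEXITY DETECTION ON DENSE RANDOM DESIGNS UNDER INDEPENDENT SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a continuous function on $[0,1]^d$ is simulated $n$ times at each of $r$ points, and is judged by the posterior probability $p_n$ that its values there have a convex interpolant. We ask what this procedure can achieve as $r\to\infty$ with $d$ fixed. We assume independent normal noise of known variance $\sigma^2$, a flat or centered isotropic normal prior, and points that are i.i.d. uniform or, for $d\ge2$, a Latin hypercube. For fixed $n$, we show that $r^{2/d}p_n^{1/r}$ converges in probability, and we express the limit through a dimensional constant and a concave variational problem. For a $C^2$ function with positive definite Hessian, $p_n$ tends to 0 as long as $n=o(r^{4/d})$. Finally, we consider rules that compare $p_1,\dots,p_N$ with thresholds. As $r\to\infty$ and then $N\to\infty$, their best $L^2$ detection radius over functions bounded by 1 is asymptotic to $\sigma\sqrt{(\log N)/N}$.

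## 1 INTRODUCTION

Suppose that a function $g$ is observed through simulation at $r$ design points. Jian, Henderson, and Hunter (2014) assess its convexity by the posterior probability $p_n$, after $n$ replications, that the true values at those points extend to a convex function. For a fixed design and known sampling variance, they show that $p_n$ converges to the correct answer unless the values lie on the boundary of the cone of convex vectors. Jian and Henderson (2020) extend this to unknown variance.

A verdict on $r$ points says much about $g$ only when the points fill the domain, so one would like a guarantee that survives as $r$ grows. The 2014 paper warns that adding points may make convexity harder to see, and its experiment with a linear function is inconclusive. This raises three questions. First, how large is $p_n$ on a dense design? Second, how many replications must pass before a strongly convex function is recognized? Third, if $p_n$ is too small, can the procedure be repaired by comparing it with a smaller threshold?

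Related work falls into three groups. The first concerns Bayesian inference at the boundary of a hypothesis. Efron and Tibshirani (1998) show how the shape of a region separates its posterior probability from a frequentist confidence level. Salomond (2018) discusses the trouble that flat functions cause for Bayesian tests of monotonicity.

The second group measures the size of classes of convex functions, beginning with Bronshtein (1976). Such estimates have unspecified constants, so in our problem they leave a factor $e^{O(r)}$ undetermined. As we will see, the leading dependence of $p_n$ on $g$ lies inside that factor.

The third and closest group studies the probability that $r$ uniform points in a convex body are in convex position. In the plane, which corresponds to our $d=1$, Bárány (1999) finds the asymptotics of its $r$th root and a limit shape. In higher dimensions, Bárány (2001) finds that root up to constant factors. We know of no earlier result that determines the asymptotics of $p_n^{1/r}$ for $d\ge2$, even when $g=0$.

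In this paper we obtain those asymptotics in every fixed dimension, for independent sampling with known variance on random designs. Two lower bounds follow. Order $r^{4/d}$ replications are necessary before $p_n$ stays away from 0 at a smooth strongly convex function. Also, no choice of thresholds removes a detection limit that is independent of $r$, and we find this limit with its sharp constant. The patching of local pieces in our proof is in the spirit of Cohn, Kenyon, and Propp (2001), and the reduction to quadratics by affine invariance is in the spirit of Ludwig and Reitzner (1999). The log-determinant functional that emerges also occurs in Donaldson (2002).

Section 2 fixes the model. Sections 3 and 4 collect facts about designs and convex functions, and Section 5 computes the local volume of the cone. Section 6 gives the asymptotics of $p_n$, Section 7 gives the detection limit, and Section 8 discusses the results.

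We write $|\cdot|$ for Euclidean norm, cardinality or Lebesgue measure, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a matrix. "W.h.p." means with probability tending to 1 as $r\to\infty$. Constants $C,C_0,C_1$ depend only on $d$, and $C$ may change from line to line.

## 2 PROBLEM STATEMENT, ASSUMPTIONS, AND NOTATION

Let $D=[0,1]^d$ and let $X=\{x_1,\dots,x_r\}$ be the design. For a function $m$, write $\mathbf m$ for its vector of values on $X$. Let $\mathcal K$ be the set of finite convex functions on the interior of $D$, and let $\mathbb C=\{\mathbf h:h\in\mathcal K\}$, a convex cone in $\mathbb R^r$. The following assumptions hold throughout.

1. The dimension $d$ is fixed, and the true function $g$ is deterministic and continuous on $D$.
2. The design is either i.i.d. uniform on $D$ or, if $d\ge2$, a Latin hypercube. In the latter, each coordinate independently assigns the points to $r$ equal strata by a uniform random permutation, and places them uniformly within the strata.
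3. The replications are $\mathbf Y_j=\mathbf g+\boldsymbol\xi_j$, where the $\boldsymbol\xi_j$ are i.i.d. $N(0,\sigma^2I)$ and independent of $X$. The variance $\sigma^2>0$ is known.
4. The prior is $N(0,\tau^2I)$ for a fixed $\tau\in(0,\infty]$, where $\tau=\infty$ denotes the flat prior.

Put
$$\sigma_n^2=(\tau^{-2}+n\sigma^{-2})^{-1},\qquad b_n=\sigma_n\sqrt n/\sigma,\qquad a_n=b_n\sqrt n/\sigma .$$
Then $b_n\le1$, $b_n\to1$, and $a_n$ increases with $a_n\sim\sqrt n/\sigma$. A posterior draw divided by $\sigma_n$ has law $N(a_n\mathbf g+b_nZ,I)$, where $Z=\sqrt n(\bar{\mathbf Y}-\mathbf g)/\sigma$ is standard normal and independent of $X$. Since $\mathbb C$ is a cone,
$$p_n=(2\pi)^{-r/2}\int_{\mathbb C}\exp\left(-\tfrac12|v-a_n\mathbf g-b_nZ|^2\right)dv. \tag{1}$$
When $\tau<\infty$ we allow $n=0$. In that case $p_0$ is the solid angle of $\mathbb C$.

We use three classical results.

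- *Bronshtein (1976).* The convex functions on a cube of side at most 1 that are bounded by $L$ and $L$-Lipschitz can be covered by $\exp(C(L/\epsilon)^{d/2})$ sup-norm balls of radius $\epsilon$.
- *Alexandrov's theorem* (Evans and Gariepy 1992, Chapter 6). A convex function has a second-order Taylor expansion at almost every point. Its distributional Hessian is a positive semidefinite matrix measure, whose absolutely continuous part has the Taylor matrix $\nabla^2f$ as its density.
- *The Efron–Stein inequality* (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). If $W$ is a square-integrable function of independent variables and $W^{(i)}$ does not depend on the $i$th, then $\operatorname{Var}W\le\sum_iE(W-W^{(i)})^2$.

Our results are expressed through the functionals
$$\mathcal E(f)=\frac1d\int_D\log\det\nabla^2f,\qquad J(m)=\sup_{f\in\mathcal K\cap L^2}\left\{\mathcal E(f)-\tfrac12\|f-m\|^2\right\}.$$
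We call $f$ *regular* if it is $C^2$ with positive definite Hessian on the closed cube $D$.

For $k\ge3$ let $D_k=[2^{-k},1-2^{-k}]^d$, and let $D_2=\emptyset$. Give $\mathcal K$ the topology of locally uniform convergence. A *neighborhood* of $f$ will always be a set $\{h\in\mathcal K:|h-f|<\epsilon\text{ on }D_k\}$. Finally, let $k_r=\lceil2\log_2\log r\rceil$.

## 3 DESIGNS

Let $\rho_i$ be the smaller of $r^{-1/d}$ and the distance from $x_i$ to the nearest other design point.

**Lemma 1** (a) For each Borel set $B\subseteq D$, $|X\cap B|/r\to|B|$ in probability. W.h.p., every dyadic cube of side at least $2^{-k_r-1}$ contains between half and twice its expected number of points.

(b) W.h.p., $\sum_i\log^2(r^{1/d}\rho_i)\le C_1r$.

(c) For each $\beta>0$ there are an integer $\ell$ and a coupling of an i.i.d. design $X$ with a Latin hypercube $X'$ such that, w.h.p., $|x_i-x_i'|\le\ell\sqrt d/r$ for all but $\beta r$ indices.

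*Proof.* In either design, each point is uniform and any four points have joint density at most $1+O(1/r)$. Hence $\operatorname{Var}|X\cap B|\le Cr$. Chebyshev's inequality and a union bound over polylogarithmically many cubes give (a).

The sum in (b) is at most $U=\sum_{i\ne j}\psi(x_i-x_j)$, where $\psi(y)=\log_+^2(r^{-1/d}/|y|)$. Both $\int\psi$ and $\int\psi^2$ are $O(1/r)$. For the i.i.d. design, $U$ therefore has mean $\mu_r\le Cr$ and variance $O(r)$.

For the Latin hypercube, the density bound gives $EU^2\le\mu_r^2+O(r)$. The density of a pair is at least 1 when all its coordinates differ by more than $1/r$. Since $d\ge2$, the remaining differences contribute $o(1/r)$ to $\int\psi$. Thus $EU\ge\mu_r-o(r)$, so $E(U-\mu_r)^2=o(r^2)$. This proves (b).

For (c), treat the coordinates independently. Group the strata into consecutive blocks of $\ell$, the last possibly shorter. In each block, match as many as possible of the i.i.d. points falling there to its strata, uniformly at random. Then match the leftover points to the leftover strata uniformly at random. By symmetry in the indices, the resulting permutation is uniform, so fresh positions within the strata give a Latin hypercube. The number of leftover points in one coordinate has mean at most $(r/\ell+1)\sqrt\ell$, and it has variance $O(r)$ by Efron–Stein. Take $\ell>(2d/\beta)^2$. □

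## 4 CONVEXITY

### 4.1 Interior Bounds

For $K\ge1$, set $L_k=C\sqrt K\,2^{(d+1)k}$ with $C$ large enough. Let $\mathcal K_K$ consist of those $h\in\mathcal K$ that satisfy, for all $k\ge3$,
$$|h|\le L_k\ \text{ and }\ h\text{ is }L_k\text{-Lipschitz on }D_k. \tag{2}$$
This set is compact by the Arzelà–Ascoli theorem.

**Lemma 2** Let $h\in\mathcal K$.

(a) If $\|h\|^2\le K$, then $h\in\mathcal K_K$. On the event in Lemma 1(a), if $|\mathbf h|^2\le Kr$, then (2) holds for $3\le k\le k_r$.

(b) If $h\in\mathcal K_K$ and $k\ge2$, then $\int_{D\setminus D_k}\log(1+\operatorname{tr}\nabla^2h)\le C2^{-k}(k+\log K)$.

*Proof.* Let $\delta=2^{-k-1}$. Under either hypothesis of (a), each dyadic cube of side $\delta$ contains a point where $|h|\le M=(2K\delta^{-d})^{1/2}$. The points in the $2^d$ corner cubes have $[\delta,1-\delta]^d$ in their convex hull, so $h\le M$ there.

Let $y$ be such a point in a cube touching the center of $D$. For any $x$, the point $x'=y-(x-y)/4$ lies in $[\delta,1-\delta]^d$, so $h(x)\ge5h(y)-4h(x')\ge-9M$. By convexity, $h$ is $(10M/\delta)$-Lipschitz on $D_k$. This proves (a).

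Integrating along coordinate lines gives $\int_{D_j}\operatorname{tr}\nabla^2h\le2dL_j$. Apply Jensen's inequality on each shell $D_j\setminus D_{j-1}$, whose volume is of order $2^{-j}$, and sum over $j>k$ to obtain (b). □

Since $d^{-1}\log\det A\le\log(1+\operatorname{tr}A)$, the functional $\mathcal E$ is well defined on $\mathcal K_K$, with values in $[-\infty,\infty)$. The identity $\mathcal E(af)=\mathcal E(f)+\log a$ then gives
$$\mathcal E(f)\le C_0+\log\|f\|,\qquad J(m)\le\sup_{u\ge\operatorname{dist}(m,\mathcal K)}\left\{C_0+\log(\|m\|+u)-\tfrac12u^2\right\}, \tag{3}$$
where $\operatorname{dist}$ is distance in $L^2$. In particular, $J$ is finite.

**Lemma 3** (a) Every $f\in\mathcal K\cap L^2$ with $\mathcal E(f)>-\infty$ is an $L^2$ limit of regular functions $f_j$ with $\liminf\mathcal E(f_j)\ge\mathcal E(f)$.

(b) If $g$ is regular, then $\sup_{f\in\mathcal K\cap L^2}\{\mathcal E(f)-\frac c2\|f-g\|^2\}\to\mathcal E(g)$ as $c\to\infty$.

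*Proof.* (a) Compose $f$ with a slight contraction toward the center of $D$. This changes $f$ and $\mathcal E(f)$ arbitrarily little, and makes $f$ convex, with integrable $\log\det\nabla^2f$, on an open set containing $D$. For a mollifier $\phi$, concavity and monotonicity of $\log\det$ give
$$\log\det\nabla^2(f*\phi)\ge(\log\det\nabla^2f)*\phi .$$
Finally, add a small multiple of $|x|^2$.

(b) The supremum is at least $\mathcal E(g)$, so by (3) near-maximizers $f_c$ converge to $g$ in $L^2$. It suffices to show that $\limsup\mathcal E(f_c)\le\mathcal E(g)$. For a smooth positive definite matrix field $A$,
$$\log\det\nabla^2f_c\le\log\det A+\operatorname{tr}(A^{-1}\nabla^2f_c)-d.$$
Multiply by a smooth $\chi$, compactly supported in the interior of $D$, with $\mathbb 1_{D_k}\le\chi\le1$. The integral of the trace term is at most the pairing of $\chi A^{-1}$ with the distributional Hessian of $f_c$. This pairing converges to $\int\chi\operatorname{tr}(A^{-1}\nabla^2g)$. By Lemma 2, the part of $\mathcal E(f_c)$ weighted by $1-\chi$ is at most $O(k2^{-k})$. Let $A\to\nabla^2g$ uniformly, and then let $k\to\infty$. □

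### 4.2 Deleting, Inserting, and Moving Points

For a finite set $Y$ and a convex family $\mathcal F$ of functions, let $V(Y,\mathcal F)$ be the volume of the convex set $\{h|_Y:h\in\mathcal F\}\subseteq\mathbb R^Y$, with $V(\emptyset,\mathcal F)=1$. Normalize it by
$$H(Y,\mathcal F)=\frac1r\log\left(r^{2|Y|/d}\,V(Y,\mathcal F)\right).$$
A set lies in the product of its projections, so $H$ is subadditive over disjoint sets $Y$.

Lower bounds will come from the following *raising* operation. Suppose that $F-t|x|^2$ is convex, that $Y$ lies in the interior of its domain, and that $0\le u_y\le t|y-y'|^2$ for all distinct $y,y'\in Y$. Let $T_y$ be a supporting plane of $F$ at $y$. Then $T_y(y')+u_y\le F(y')$. Hence the convex function
$$\tilde F=\max\Big\{F,\ \max_{y\in Y}(T_y+u_y)\Big\}$$
satisfies $\tilde F(y)=F(y)+u_y$ on $Y$, and $F\le\tilde F\le F+\max_yu_y$ everywhere.

For $0<t\le1$, let $\mathcal F_t$ consist of the $\tilde h\in\mathcal K$ such that $0\le\tilde h-h-t|x|^2\le tr^{-2/d}$ for some $h\in\mathcal F$. For an index set $I$, let $X_I=\{x_i:i\in I\}$.

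**Lemma 4** Let $0<\beta\le1$ and let $\mathcal F\subseteq\mathcal K$ be convex.

(a) Suppose that the members of $\mathcal F$ are bounded by $L\ge1$ and $L$-Lipschitz on a cube containing $Y$, and that $|Y|\le\beta r$. Then $H(Y,\mathcal F)\le C\beta\log(eL/\beta)$.

(b) Let $X'$ be a design satisfying the inequality in Lemma 1(b), with spacings $\rho_i'$. Suppose that there are numbers $e_i$ such that
$$|h(x_i')-h(x_i)-e_i|\le t\rho_i'^2/2\qquad\text{for all }h\in\mathcal F,\ i\in I.$$
If $X_I'\subseteq Y'\subseteq X'$ and $|Y'|\le|I|+\beta r$, then
$$H(Y',\mathcal F_t)\ge H(X_I,\mathcal F)-\beta\log(1/t)-2\sqrt{C_1\beta}.$$

*Proof.* Bronshtein's theorem with $\epsilon=L(\beta r)^{-2/d}$ gives $V(Y,\mathcal F)\le e^{C\beta r}(2\epsilon)^{|Y|}$, which proves (a).

For (b), take $h\in\mathcal F$. For $i\in I$, raise $h+t|x|^2$ at $x_i'$ by $h(x_i)+e_i-h(x_i')+t\rho_i'^2/2$. At each other point $x_i'$ of $Y'$, raise it by any amount in $[0,t\rho_i'^2]$. The values on $X_I'$ are a fixed translate of $h|_{X_I}$, while the other values fill a box with sides $t\rho_i'^2$. Fubini's theorem, Lemma 1(b) and the Cauchy–Schwarz inequality finish the proof. □

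With $X'=X$ and $e_i=0$, part (b) bounds the cost of inserting points.

## 5 LOCAL VOLUME OF THE CONE

### 5.1 The Dimensional Constant

Let $Q=[-\frac12,\frac12]^d$ and $q(y)=|y|^2/2$. For $0<\epsilon\le1$, let $\mathcal Q_\epsilon$ be the family of convex functions on $2Q$ that are uniformly within $\epsilon$ of $q$. For a set $U$ of $\nu$ i.i.d. uniform points in $Q$, define
$$W_\nu=\log V(U,\mathcal Q_\epsilon),\qquad w(\nu,\epsilon)=\frac{EW_\nu}{\nu}+\frac2d\log\nu,\qquad \kappa_d=\inf_{0<\epsilon\le1}\ \limsup_{\nu\to\infty}w(\nu,\epsilon).$$

**Lemma 5** The constant $\kappa_d$ is finite. For fixed $\epsilon$, $\operatorname{Var}W_\nu=O(\nu\log^2\nu)$.

*Proof.* Members of $\mathcal Q_\epsilon$ are uniformly bounded and Lipschitz on $Q$, so Bronshtein's theorem gives $w\le C$.

Define $\rho_i$ for $U$ as before, with $\nu$ in place of $r$. Then $P(\nu^{1/d}\rho_i\le u)\le Cu^d$. Raising $q$ gives
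$$\sum_i\log\min(\epsilon,\rho_i^2/2)\le W_\nu\le\nu\log(2\epsilon).$$
Thus $W_\nu$ is square integrable, and $w(\nu,\epsilon)\ge-C$ once $\nu^{-2/d}\le\epsilon$.

Let $W^{(i)}$ be the log-volume with point $i$ omitted. Clearly $W_\nu-W^{(i)}\le\log(2\epsilon)$. Conversely, for $\phi\in\mathcal Q_\epsilon$, the function $(1-1/\nu)\phi+q/\nu$ can be raised at point $i$ alone by any amount up to $\min(\epsilon,\rho_i^2/2)/\nu$ without leaving $\mathcal Q_\epsilon$. Therefore
$$W_\nu-W^{(i)}\ge(\nu-1)\log(1-1/\nu)+\log\big(\min(\epsilon,\rho_i^2/2)/\nu\big).$$
Hence $E(W_\nu-W^{(i)})^2=O(\log^2\nu)$, and Efron–Stein applies. □

### 5.2 Comparison of the Two Designs

The next lemma is the reason that the same constant serves for Latin hypercubes.

**Lemma 6** Let $d\ge2$, $f\in\mathcal K$, $k\ge3$, $0<t\le1$ and $s>0$. There are a neighborhood $\mathcal N$ of $f$ and a coupling of the two designs with the following property. Whichever design is called $X$, and whichever $X'$, w.h.p.
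$$H(X'\cap D_k,\mathcal F_t)\ge H(X\cap D_k,\mathcal F)-s\qquad\text{for all convex }\mathcal F\subseteq\mathcal N.$$

*Proof.* Fix a small $\beta$, and take $\ell$ and the coupling from Lemma 1(c). By Lemma 1(b), w.h.p. all but $\beta r$ indices have $\rho_i'\ge ur^{-1/d}$, where $u=\exp(-\sqrt{C_1/\beta})$. Put $\omega=tu^2/(2\ell\sqrt d)$.

The function $f$ is differentiable almost everywhere. So for small $\zeta$ there is a Borel set $G\subseteq D_k$, with $|D_k\setminus G|\le\beta$, such that for each $x\in G$ the ball of radius $2\zeta$ about $x$ lies in $D_k$, and on that ball $f$ is within $\omega\zeta/4$ of its tangent plane at $x$.

Let $\mathcal N$ consist of the functions within $\min(1,\omega\zeta/4)$ of $f$ on $D_{k+1}$. For $h\in\mathcal N$, the difference between $h$ and that tangent plane is convex, with oscillation at most $\omega\zeta$ on the ball. It is therefore $\omega$-Lipschitz on the concentric ball of radius $\zeta$.

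Let $I$ be the set of indices with $x_i\in G$, $|x_i-x_i'|\le\ell\sqrt d/r$ and $\rho_i'\ge ur^{-1/d}$. For large $r$ and $i\in I$, we have $x_i'\in D_k$ and
$$|h(x_i')-h(x_i)-\nabla f(x_i)^T(x_i'-x_i)|\le\frac{tu^2}{2r}\le\frac{t\rho_i'^2}2,$$
where the last step uses $d\ge2$. W.h.p., each of $X\cap D_k$ and $X'\cap D_k$ has at most $|I|+5\beta r$ points.

Delete the extra points of $X$ using subadditivity and Lemma 4(a), and then apply Lemma 4(b). The constant $L$ depends only on $f$ and $k$, so both losses vanish as $\beta\to0$. □

### 5.3 Volume near a Convex Function

Write $E_k(f)=\int_{D_k}(\kappa_d+d^{-1}\log\det\nabla^2f)$.

**Proposition 7** Let $k\ge3$ and $0<s\le1$.

(a) For $f\in\mathcal K$ and $0<t\le1$, there is a neighborhood $\mathcal N$ of $f$ such that w.h.p.
$$H(X\cap D_k,\mathcal N)\le E_k(f+t|x|^2)+s.$$

(b) Let $f$ be regular, and let $\epsilon_r\to0$ with $r^{2/d}\epsilon_r\to\infty$. Let $\mathcal N_r$ be the set of members of $\mathcal K$ that are uniformly within $\epsilon_r$ of $f$. Then w.h.p.
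$$H(X\cap D_k,\mathcal N_r)\ge E_k(f)-s\qquad\text{and}\qquad H(X,\mathcal N_r)\ge\kappa_d+\mathcal E(f)-s.$$

*Proof.* It suffices to prove the bounds with a constant multiple of $s$.

*Upper bound.* Let $F=f+t|x|^2$. We bound $H$ on a neighborhood of $F$ for the i.i.d. design. Translation by $t|x|^2$ then gives (a) for that design, and Lemma 6 gives it for the Latin hypercube.

Choose $\epsilon$ with $\limsup_\nu w(\nu,\epsilon)\le\kappa_d+s$, and fix a small $\beta$. Almost every $z\in D_k$ is a point of second-order expansion of $F$, with $A=\nabla^2F(z)\succeq2tI$, and is a Lebesgue point of $\log\det\nabla^2F$, which is integrable on $D_k$. Let $T$ be the tangent plane at $z$. For all small $\theta$, the cell $P=z+\theta A^{-1/2}Q$ lies in $D_k$ and its double lies in $D_{k+1}$. Moreover,
$$|(F-T)(z+\theta A^{-1/2}y)-\theta^2q(y)|\le\epsilon\theta^2/2\qquad(y\in2Q),$$
and the average of $d^{-1}\log\det\nabla^2F$ over $P$ is within $s$ of its value at $z$.

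Outside a set of measure $\beta/2$ the matrices $A$ are bounded, so the cells have bounded eccentricity. Vitali's covering theorem gives finitely many disjoint cells that cover all of $D_k$ except a set of measure less than $\beta$.

Let $\mathcal N'$ consist of the functions within $\min(1,\epsilon\theta_{\min}^2/2)$ of $F$ on $D_{k+1}$. For $h\in\mathcal N'$, the function $y\mapsto\theta^{-2}(h-T)(z+\theta A^{-1/2}y)$ belongs to $\mathcal Q_\epsilon$. Given their number $\nu$, the design points in $P$ are i.i.d. uniform. Also, $\nu/r\to|P|=\theta^d(\det A)^{-1/2}$ in probability. By Lemma 5, w.h.p.
$$H(X\cap P,\mathcal N')\le\frac\nu r\left(\frac2d\log r+2\log\theta+\frac{W_\nu}\nu\right)\le|P|\left(\kappa_d+\frac1d\log\det A+2s\right).$$
Sum over the cells, and use Lemma 4(a) for the uncovered points. For small $\beta$, the total is at most $E_k(F)+4s$.

*Lower bound.* First take the i.i.d. design. We make the following choices in order.

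1. Choose $t$ so small that $f_1=f-2t|x|^2$ is regular and $E_k(f_1)\ge E_k(f)-s$.
2. Fix a small $\beta$ and a smooth $\chi$, supported in the interior of $(1+\beta)Q$, with $\mathbb 1_Q\le\chi\le1$.
3. Choose $\epsilon\le1$ with $6\epsilon\max\|\nabla^2\chi\|\max\|\nabla^2f_1\|\le2t$.
4. Choose $\nu\ge2/\beta^3$ with $w(\nu,\epsilon)\ge\kappa_d-s$.

Split $D_k$ into finitely many cubes, and in each let $A$ be the value of $\nabla^2f_1$ at the center. Take the cubes so small that, on each of them,
$$\|A^{-1/2}\nabla^2f_1A^{-1/2}-I\|\le\epsilon/d,\qquad|\log\det\nabla^2f_1-\log\det A|\le s.$$
In each cube define $\theta$ by $\theta^d(\det A)^{-1/2}=(1+\beta)\nu/r$. Tile the cube, except for volume $o(1)$, by cells $z+(1+\beta)\theta A^{-1/2}Q$. Call $z+\theta A^{-1/2}Q$ the *core* of the cell.

Now choose an arbitrary $\phi\in\mathcal Q_\epsilon$ for each cell. With $x=z+\theta A^{-1/2}y$, and $T$ the tangent plane of $f_1$ at $z$, set
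$$F(x)=\max\left\{f_1(x),\ T(x)+\theta^2\big(\phi(y)+6\epsilon\chi(y)-3\epsilon\big)\right\}.$$
Put $F=f_1$ outside the cells. In a cell we have $|f_1-T-\theta^2q|\le\epsilon\theta^2$. So the second entry of the maximum is the larger on the core, and the first is the larger near the boundary of the cell. By choice 3, $F+t|x|^2$ is locally convex and hence convex. It belongs to the family $\mathcal G$ of convex functions within $5\epsilon\theta_{\max}^2=O(r^{-2/d})$ of $f_1+t|x|^2$. Thus members of $\mathcal G$ can be varied independently on the different cores.

By Chebyshev's inequality, a core holds fewer than $\nu$ points with probability at most $2/(\beta^2\nu)\le\beta$. By Efron–Stein, w.h.p. at most a fraction $2\beta$ of the cores do so. Let $Y$ consist of the first $\nu$ points in each of the other cores.

Given which indices fall in which cores, these points are independent and uniform in their cores. Thus $rH(Y,\mathcal G)$ is at least a sum over the cores used of the terms $\nu(\frac2d\log r+2\log\theta)+W_\nu$, with i.i.d. copies of $W_\nu$. Each term has mean at least $\nu(\kappa_d-s+d^{-1}\log\det A)$.

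A cube $B$ contains $(1+o(1))\,r|B|/((1+\beta)^{d+1}\nu)$ cells. The law of large numbers now gives, w.h.p.,
$$H(Y,\mathcal G)\ge E_k(f_1)-3s-O(\beta),\qquad|X\cap D_k|-|Y|=O(\beta r),$$
with implied constants depending only on $f_1$ and $d$. Insert the remaining points by Lemma 4(b). Since $\mathcal G_t\subseteq\mathcal N_r$ for large $r$, a small enough $\beta$ gives the first inequality of (b).

For the Latin hypercube, apply this inequality to $f-t|x|^2$, with tolerance $\epsilon_r/2$ and small $t$, and use Lemma 6.

For the second inequality under either design, apply the first to $f-t|x|^2$ with tolerance $\epsilon_r/2$, and insert the points outside $D_k$ by Lemma 4(b). Take $t$ small and then $k$ large. □

## 6 ASYMPTOTICS OF THE POSTERIOR PROBABILITY

### 6.1 Gaussian Integrals over the Cone

Fix a continuous function $m$ on $D$ and a number $c>0$. For $f\in\mathcal K$ let $\Psi(f)=\mathcal E(f)-\frac c2\|f-m\|^2$, with $\Psi(f)=-\infty$ if $f\notin L^2$. For $S\subseteq\mathbb C$, let
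$$\mathcal I(S)=\frac1r\log\left(r^{2r/d}\int_Se^{-c|v-\mathbf m|^2/2}\,dv\right).$$
Put $\mathbb B_K=\{v\in\mathbb C:|v|^2\le Kr\}$.

**Proposition 8** (a) For every $M$ there is a $K$ such that $\mathcal I(\mathbb C\setminus\mathbb B_K)\le-M$ w.h.p.

(b) $\mathcal I(\mathbb C)\to\kappa_d+\sup\Psi$ in probability.

(c) $\Psi$ has a unique maximizer $f^*$. For each $k\ge3$ and $\epsilon>0$ there is an $s>0$ such that w.h.p.
$$\mathcal I\big(\{v\in\mathbb C:\max_{x_i\in D_k}|v_i-f^*(x_i)|\ge\epsilon\}\big)\le\kappa_d+\sup\Psi-s.$$

*Proof.* Let $\mathcal B=\{h\in\mathcal K:\mathbf h\in\mathbb B_K\}$, and work on the event in Lemma 1(a). For $j\le k_r$, the shell $D_j\setminus D_{j-1}$ contains at most $C2^{-j}r$ points, and Lemmas 2(a) and 4(a) apply to it. There are $O(r/\log^2r)$ points outside $D_{k_r}$, and each carries a value in $[-\sqrt{Kr},\sqrt{Kr}]$. Subadditivity therefore gives, for fixed $k\ge2$,
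$$H(X\setminus D_k,\mathcal B)\le C2^{-k}(k+\log K)+o(1). \tag{4}$$

Taking $k=2$ and $K=1$, and scaling the cone, we obtain $|\mathbb B_{j^2}|\le(Cjr^{-2/d})^r$. For $j\ge\max|m|$, the integrand on $\mathbb B_{(j+1)^2}\setminus\mathbb B_{j^2}$ is at most $\exp(-cr(j-\max|m|)^2/2)$. Summing over large $j$ proves (a).

If $f$ is regular, then $|\mathbf h-\mathbf m|^2/r\to\|f-m\|^2$ in probability, uniformly over $h\in\mathcal N_r$. Proposition 7(b) and Lemma 3(a) give the lower bound in (b).

For the upper bound, fix $K$ so that (a) holds with $-M<\kappa_d+\sup\Psi$. Let $f\in\mathcal K_K$ and let $\lambda>\Psi(f)$ be real. We claim that $f$ has a neighborhood $\mathcal N$ such that w.h.p.
$$\mathcal I(\{\mathbf h:h\in\mathcal N\cap\mathcal B\})\le\kappa_d+\lambda. \tag{5}$$
By Lemma 2(b), $E_k(f)-\frac c2\int_{D_k}(f-m)^2$ tends to $\kappa_d+\Psi(f)$ as $k\to\infty$. Also, $E_k(f+t|x|^2)$ decreases to $E_k(f)$ as $t\downarrow0$. We can therefore choose $k$, and then $t$, so that
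$$E_k(f+t|x|^2)-\frac c2\int_{D_k}(f-m)^2+C2^{-k}(k+\log K)<\kappa_d+\lambda.$$
Bound the volume by Proposition 7(a) and (4). Bound the integrand using only the coordinates in $D_k$, where members of a small $\mathcal N$ are uniformly close to $f$. This proves (5).

By compactness, any choice of such neighborhoods has a finite subcover of $\mathcal K_K$. For large $r$, this subcover also contains every function that satisfies (2) for $k\le k_r$. Otherwise, a sequence of exceptions would have a subsequential limit in $\mathcal K_K$ lying outside the open cover. So the subcover contains $\mathcal B$ w.h.p. Taking $\lambda$ slightly above $\sup\Psi$ for every $f$ completes (b).

If $\Psi$ had no maximizer, we could take $\lambda<\sup\Psi$ for every $f$, and the finite subcover would contradict (b). The maximizer is unique by strict concavity. For the last assertion, take $\lambda<\sup\Psi$ for every $f\ne f^*$, and give $f^*$ the neighborhood $\{|h-f^*|<\epsilon\text{ on }D_k\}$. □

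It remains to account for the noise $Z$ in (1).

**Lemma 9** Let $m$ be continuous, let $1\le a=o(r^{2/d})$, and let $0<s<1$. W.h.p., every vector $u=a(v-\mathbf m)$ with $v\in\mathbb C$ satisfies $|Z^Tu|\le s(|u|^2+r)$.

*Proof.* W.h.p. $|Z|\le2\sqrt r$, which settles the case $|u|\ge2\sqrt r/s$. In the remaining case, $v\in\mathbb B_K$ for a fixed $K$. Choose $k$ so that $\sum_{x_i\notin D_k}Z_i^2\le s^4r/36$ w.h.p. The coordinates outside $D_k$ then contribute at most $sr/3$.

Consider the restrictions of the remaining vectors $u$ to $D_k$. By Lemma 2(a) and Bronshtein's theorem, this set contains a sup-norm $(s/6)$-net of size $\exp(O(a^{d/2}))=e^{o(r)}$, which depends only on $X$. Passing to the net costs at most $sr/3$. For each net vector, its inner product with $Z$ exceeds $sr/3$ in absolute value with probability at most $2e^{-s^4r/72}$. A union bound finishes the proof. □

### 6.2 A Fixed Number of Replications

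**Theorem 10** Under Assumptions 1–4, for fixed $n$ and as $r\to\infty$,
$$\frac1r\log p_n=-\frac2d\log r+\kappa_d-\frac12\log(2\pi)-\frac{b_n^2}2+J(a_ng)+o_P(1). \tag{6}$$
If $g$ is affine, then $J(a_ng)=J(0)$, and (6) holds for every sequence $n=n(r)$.

For fixed $n$, the supremum defining $J(a_ng)$ has a unique maximizer $f^*$. For each $k\ge3$, a posterior draw conditioned to lie in $\mathbb C$ converges in probability to $\sigma_nf^*$, uniformly over $X\cap D_k$.

*Proof.* With $m=a_ng$, the exponent in (1) is
$$-\tfrac12|v-\mathbf m|^2+b_nZ^T(v-\mathbf m)-\tfrac12b_n^2|Z|^2,$$
and $|Z|^2/r\to1$ in probability. By Lemma 9 with $a=1$, the middle term is $o_P(r)$ uniformly on each $\mathbb B_K$. On all of $\mathbb C$ it is w.h.p. at most $(|v-\mathbf m|^2+r)/4$. Proposition 8(a) with $c=1/2$ therefore makes $\mathbb C\setminus\mathbb B_K$ negligible for large $K$. Parts (b) and (c) with $c=1$ give (6) and the limit shape.

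Adding an affine function preserves $\mathbb C$ and $\mathcal E$. For affine $g$ we may therefore take $m=0$, and the argument is uniform in $b_n\in[0,1]$. □

On a dense design, then, the procedure is not inconclusive at a linear function. It assigns convexity the probability $r^{-2r/d}e^{O(r)}$, whatever deterministic number of replications is used. When $\tau<\infty$, dividing by the prior probability does not cure this, since (6) gives $p_n/p_0=\exp(-rb_n^2/2+o_P(r))$.

### 6.3 A Growing Number of Replications

For a regular $g$ and a fixed design, $p_n\to1$ as $n\to\infty$. The next result bounds how soon this can begin.

**Theorem 11** Under Assumptions 1–4, let $g$ be regular, and let $r,n\to\infty$ with $n=o(r^{4/d})$. Then
$$p_n^{1/r}=(1+o_P(1))\,e^{\kappa_d+\mathcal E(g)}\sqrt{\frac{n}{2\pi e\,\sigma^2r^{4/d}}}\,.$$
Consequently, $p_n\to0$ in probability along every sequence $n=o(r^{4/d})$.

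*Proof.* Let $a=a_n$. Substituting $av$ for $v$ in (1) gives
$$p_n=\left(\frac a{\sqrt{2\pi}}\right)^r\int_{\mathbb C}\exp\left(-\tfrac12|a(v-\mathbf g)-b_nZ|^2\right)dv.$$

Fix $c>0$ and $0<s<1/4$. By Lemma 9, and since $a\to\infty$ and $b_n\to1$, the integrand is w.h.p. at most
$$\exp\left(-\tfrac c2|v-\mathbf g|^2-\tfrac r2+2sr\right).$$
Apply Proposition 8(b). Then let $s\to0$ and $c\to\infty$, using Lemma 3(b). This gives the upper bound.

For the lower bound, apply Proposition 7(b) with $f=g$ and $\epsilon_r=(ar^{2/d})^{-1/2}$. Since $a\epsilon_r\to0$, the integrand is $\exp(-r/2+o_P(r))$ uniformly over $\mathcal N_r$.

The last assertion follows by passing to subsequences, with Theorem 10 covering bounded $n$. □

## 7 DETECTION LIMIT

The leading term of (6) is the same for every $g$, so one might hope to remove it by calibration. Fix a horizon $N$. A *threshold rule* consists of numbers $\pi_1,\dots,\pi_N$, which may depend arbitrarily on $r$. It reports non-convexity if $p_n<\pi_n$ for some $1\le n\le N$. Let
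$$\Delta_N=\sigma\sqrt{(\log N)/N}.$$

**Theorem 12** Under Assumptions 1–4, fix $\alpha,\eta\in(0,1)$. For every sufficiently large $N$, the following hold as $r\to\infty$.

(a) There is a smooth $g$ with $|g|\le1$ and $\operatorname{dist}(g,\mathcal K)\ge(1-\eta)\Delta_N$ that has the following property. Every threshold rule with error probability at most $\alpha$ at the zero function reports non-convexity of $g$ with probability tending to 0.

(b) Some threshold rule has error probability at most $\alpha$ at every convex function, and reports non-convexity w.h.p. for each continuous $g$ with $|g|\le1$ and $\operatorname{dist}(g,\mathcal K)\ge(1+\eta)\Delta_N$.

*Proof.* (a) By (6), the error constraint forces the upper limit of $r^{-1}\log\pi_n+\frac2d\log r$ to be at most the limit of $r^{-1}\log p_n+\frac2d\log r$ at the zero function. By (6) again, it suffices to find a $g$ at the stated distance with
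$$J(a_ng)>J(0)\qquad\text{for all }1\le n\le N. \tag{7}$$

Let $g_0=|x|^2/(2d)$. We first show that $J(ag_0)>J(0)$ for all $a>0$. A maximizing sequence $f_j$ for $J(0)$ is bounded in $L^2$ by (3). The trace bound in the proof of Lemma 2 then gives $\operatorname{tr}\nabla^2f_j\le M$ on at least half of $D_3$, for a fixed $M$. Hence
$$\mathcal E(f_j+ag_0)-\mathcal E(f_j)\ge\tfrac12|D_3|\log\big(1+a/(dM)\big).$$
Using $f_j+ag_0$ in the definition of $J(ag_0)$ proves the claim.

Put $\Delta=(1-\eta/2)\sqrt{2\log a_N}/a_N$, so that $\Delta\sim(1-\eta/2)\Delta_N$. For $\sqrt e\le a\le a_N$, monotonicity of $a^{-2}\log a$ gives
$$a^2\Delta^2/2\le(1-\eta/2)^2\log a .$$
On the other hand, $J(ag_0)\ge\mathcal E(ag_0)=\log(a/d)$. Thus
$$J(a_ng_0)-a_n^2\Delta^2/2>J(0) \tag{8}$$
for $n_0\le n\le N$, where $n_0$ does not depend on $N$. For $n<n_0$, (8) holds once $N$ is large, by the claim and because $\Delta\to0$.

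Now fix such an $N$, and let $g=g_0+\Delta\psi_j$, where $\psi_j(x)=\sqrt2\sin(2\pi jx^{(1)})$ and $x^{(1)}$ is the first coordinate. For large $N$ we have $|g|\le1$. The functions $\psi_j$ have norm 1 and tend weakly to 0. Therefore
$$\liminf_{j\to\infty}J(ag)\ge J(ag_0)-a^2\Delta^2/2,$$
and (8) gives (7) for large $j$.

Moreover, $\int f\psi_j\to0$ uniformly over $f\in\mathcal K$ with $\|f\|\le2$. Indeed, this family is precompact on each $D_k$ by Lemma 2(a), and the integral over $D\setminus D_k$ is at most $2\sqrt2\,|D\setminus D_k|^{1/2}$ in absolute value. Expanding $\|g-f\|^2$ now shows that $\operatorname{dist}(g,\mathcal K)\to\Delta$ as $j\to\infty$. This proves (a).

(b) Take $\pi_n=0$ for $n<N$. Let $\pi_N$ be the largest number such that $P(p_N<\pi_N)\le\alpha$ at the zero function. If $g$ is convex, then $a_N\mathbf g+\mathbb C\subseteq\mathbb C$. For the same $X$ and $Z$, the value of $p_N$ at $g$ is then at least its value at zero, so the error probability is at most $\alpha$.

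By (6), this rule reports non-convexity w.h.p. whenever $J(a_Ng)<J(0)$. For the functions in (b), (3) gives
$$J(a_Ng)\le\left(1-(1+\eta)^2+o(1)\right)\log a_N\qquad(N\to\infty),$$
uniformly in $g$. The right side tends to $-\infty$. □

The limit in Theorem 12 comes from thresholding $p_n$, and not from a lack of information in the data.

**Proposition 13** Under Assumptions 1–3, report non-convexity when $\min_{v\in\mathbb C}|\mathbf Y_1/\sigma-v|^2$ exceeds the $1-\alpha$ quantile of $\chi_r^2$. This test has error probability at most $\alpha$ at every convex function. It detects each continuous non-convex $g$ w.h.p.

*Proof.* Let $m=g/\sigma$. If $g$ is convex, the statistic is at most $|Z|^2$, which proves the first claim.

Otherwise $\operatorname{dist}(m,\mathcal K)>0$ by Lemma 2(a) and compactness, so $J(am)\to-\infty$ as $a\to\infty$ by (3). Let $v_0$ be the projection of $\mathbf m$ on $\mathbb C$. Since $av_0+\mathbb C\subseteq\mathbb C$,
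$$\int_{\mathbb C}e^{-|v-a\mathbf m|^2/2}\,dv\ge e^{-a^2|v_0-\mathbf m|^2}\int_{\mathbb C}e^{-|u|^2}\,du.$$
Apply Proposition 8(b) to both integrals with a large fixed $a$. It follows that $|v_0-\mathbf m|^2\ge\gamma r$ w.h.p., for some $\gamma>0$.

By Lemma 9, for small $s$ the statistic is w.h.p. at least $|Z|^2+(1-2s)\gamma r-2sr$. This exceeds the quantile, which is $r+O(\sqrt r)$. □

## 8 DISCUSSION

First, the consistency of $p_n$ for a fixed design cannot be made uniform in the design size under independent sampling. Theorem 11 shows that order $r^{4/d}$ replications per point are necessary even for regular functions. We do not claim that this many are sufficient.

Second, the same asymptotics bound the cost of the Monte Carlo step. With $o(1/p_n)$ posterior draws, the plain estimator is zero with probability tending to 1. For fixed $n$, seeing even one convex draw therefore takes $r^{2r/d}e^{O(r)}$ attempts. Variance reduction may lower this cost, but it cannot affect Theorem 12, which concerns the exact value of $p_n$.

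Third, the formula for $J$ explains the detection limit. Curvature earns a reward of about $\frac12\log n$ per design point, while a departure from convexity of size $\Delta$ costs about $n\Delta^2/(2\sigma^2)$ per point. Both terms scale with $r$ in the same way, so adding points does not shift the balance between them.

Finally, we have not evaluated $\kappa_d$, although it cancels in Theorem 12. Our results also do not cover unknown variance or common random numbers. Strongly correlated noise changes the Gaussian measure in (1), and it remains open how much of the detection limit it can remove.
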